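\documentclass[conference,a4paper]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\allowdisplaybreaks
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\p}{{\bf p}}
\newcommand{\q}{{\bf q}}

\begin{document}
\sloppy
\title{Maximum Entropy Interval Aggregations\\ in Linear Time with Vanishing Error}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A \emph{contiguous $m$-aggregation} of a probability distribution $\p=(p_1,\dots,p_n)$ is obtained by cutting $\p$ into $m$ nonempty runs of consecutive components and summing each run. Cicalese and Vaccaro showed how to come within $1.07$ bits of the largest entropy of such an aggregation in $O(n)$ time, and within $0.92$ bits in $O(n+m\log m)$ time. We prove that in linear time the error can be made to vanish as $n$ grows, uniformly in $m$. Assuming unit-cost real arithmetic and logarithms, we give three algorithms. The first is deterministic and has error $\varepsilon$ in time $O(n+m/\sqrt\varepsilon)$. The second is deterministic, also uses rounding and operations on $O(\log n)$-bit words, and has error $O(2^{-\sqrt{\log n}})$ in time $O(n)$. The third is randomized and has error $O(n^{-2/3+\eta})$ in expected time $O(n)$, for any fixed $\eta>0$.
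\end{abstract}

\section{Introduction}
When an ordered alphabet is too large to work with, one can shrink it by merging neighboring symbols, and one would like the merged symbols to say as much as possible about the original ones. Let $X$ be a random variable on $\{x_1,\dots,x_n\}$ with distribution $\p=(p_1,\dots,p_n)$, where every $p_i$ is positive. A choice of indices $0=i_0<i_1<\dots<i_m=n$ divides the alphabet into $m$ intervals. The label $Y$ of the interval containing $X$ has distribution $\q=(q_1,\dots,q_m)$, with $q_j=p_{i_{j-1}+1}+\dots+p_{i_j}$. Following \cite{CV}, we call $\q$ a \emph{contiguous $m$-aggregation} of $\p$. As $Y$ is a function of $X$, we have $I(X;Y)=H(\q)$. The most informative choice is therefore an aggregation $\q^*$ attaining
\begin{equation}\label{eq:problem}
\max\{H(\q):\q\mbox{ is a contiguous $m$-aggregation of }\p\}.
\end{equation}
We call $H(\q^*)-H(\q)$ the \emph{error} of $\q$.

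Cicalese and Vaccaro \cite{CV} solved (\ref{eq:problem}) exactly in $O(n^2m)$ time. Their two theorems concern faster greedy algorithms. One runs in $O(n)$ time with error at most $2/(e\ln2)\approx1.061$ bits, and the other runs in $O(n+m\log m)$ time with error at most $\sqrt3/(e\ln2)\approx0.919$ bits. A recent result of Chi and Lian \cite{CL} brings the cost of an exact solution down to $O(n\log n)$. This leaves the question of how accurate one can be in \emph{linear} time.

Our contribution is to replace the constants of \cite{CV} by errors that tend to zero. As in \cite{CV}, arithmetic operations, comparisons and logarithms on real numbers have unit cost. For all $1\le m<n$ we obtain the following.
\begin{itemize}
\item Error at most $\varepsilon$ in deterministic time $O(n+m/\sqrt\varepsilon)$, for every $\varepsilon\in(0,1]$. In particular, error $(m/n)^2$ is attainable in time $O(n)$ (Theorem~\ref{th:scheme}).
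\item Error $O(2^{-\sqrt{\log n}})$ in deterministic time $O(n)$. Here we also assume that rounding a real number to an $O(\log n)$-bit integer, and the usual operations on $O(\log n)$-bit words, have unit cost (Theorem~\ref{th:det}).
\item Error $O(n^{-2/3+\eta})$ in expected time $O(n)$, for every fixed $\eta>0$. The error bound holds on every run, and only the running time is random (Theorem~\ref{th:rand}).
\end{itemize}
We know of no earlier linear time algorithm whose error vanishes uniformly in $m$. Our algorithms are approximate, and we do not settle whether (\ref{eq:problem}) can be solved exactly in linear time.

Section~\ref{sec:related} compares these results with earlier work. Section~\ref{sec:paths} restates the problem in terms of paths and collects known tools. The deterministic algorithms are in Section~\ref{sec:det}, and the randomized one is in Section~\ref{sec:rand}.

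\section{Related work}\label{sec:related}
Problem (\ref{eq:problem}) is a special case of finding a shortest path with exactly $m$ links in a graph with the concave Monge property. Matrix searching \cite{SMAWK} solves that problem in $O(nm)$ time. Bein, Larmore and Park \cite{BLP} and Aggarwal, Schieber and Tokuyama \cite{AST} replaced the constraint on the number of links by a penalty per link, and searched for the right penalty. Further progress is due to Schieber \cite{Sch} and Wan \cite{Wan}. The best published bound we are aware of is $O(n\log(2+\min\{m-1,n-m\}))$, by Chi and Lian \cite{CL}. It is linear only when $m$ or $n-m$ is bounded.

Stopping a binary search for the penalty early gives error $\varepsilon$ in time $O(n\log(2/\varepsilon))$. This is immediate from the tools of \cite{BLP,AST}, and we regard it as known. It yields any constant error in linear time, but it needs order $n\log n$ time for a polynomially small error, as much as the exact algorithm.

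Additive approximations of a maximum entropy have also been studied for summary trees. Karloff and Shirley \cite{KS} round the weights to integers of sum $O((m/\varepsilon)\log(m/\varepsilon))$, and Cole and Karloff \cite{CK} derive from this an algorithm that runs in time $O(n+(m^4/\varepsilon)\log(m/\varepsilon))$. Thinning out the candidate breakpoints before running a dynamic program is also familiar in stochastic quantization \cite{Zip,BBMV}. Our Lemma~\ref{lem:compress} is a reduction of this kind. It uses the greedy scan of \cite{CV} with a different threshold, and it shows that $O(m/\sqrt\varepsilon)$ components suffice. Bruno and Vaccaro \cite{BV} study contiguous aggregations under an upper bound on $H(\q)$ in place of a prescribed $m$, which is a different problem.

We borrow several other ideas. Narrowing an interval with increasingly accurate information about a convex function is in the spirit of the one-dimensional algorithm of \cite{AFHKR}. Our second algorithm accelerates the queue method of Hirschberg and Larmore \cite{HL} by performing many steps with one table lookup, a classical device (see, e.g., \cite{HPV}). Our third algorithm traps the penalty between two values suggested by a random sample, as Floyd and Rivest \cite{FR} do for selection. It rests on the fact that link counts are nearly additive over subintervals, which is also central to \cite{CL}.

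\section{Aggregations as paths}\label{sec:paths}
The material of this section is essentially known \cite{BLP,AST,Wan,CL}. We give short proofs of the exact forms we need. From now on entropies are in nats (errors in bits are larger by the factor $1/\ln2$), and $\log$ denotes the logarithm to base $2$. The case $m=1$ is trivial, so we assume $2\le m<n$.

Let $s_j=p_1+\dots+p_j$, with $s_0=0$, and let $f(x)=x\ln x$, with $f(0)=0$.

\begin{definition}
A \emph{path} is an increasing sequence $P=(v_0,\dots,v_k)$ of vertices from $\{0,\dots,n\}$. It has $|P|=k$ \emph{links} $(v_{j-1},v_j)$. The \emph{mass} of a link $(i,j)$ is $s_j-s_i$, and the \emph{weight} of $P$ is $w(P)=\sum_{j=1}^k f(s_{v_j}-s_{v_{j-1}})$.
\end{definition}

Paths from $0$ to $n$ with $k$ links correspond to contiguous $k$-aggregations, and the weight of a path is minus the entropy of its aggregation. Let $C_k$ be the least weight of such a path. An $m$-link path $R$ from $0$ to $n$ thus has error $w(R)-C_m$.

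For $i\le i'<j'\le j$, the convexity of $f$ gives the Monge inequality
\begin{multline}\label{eq:monge}
f(s_{j'}-s_i)+f(s_j-s_{i'})\\ \le f(s_j-s_i)+f(s_{j'}-s_{i'}),
\end{multline}
since the two masses on the left lie between those on the right and have the same sum.

\begin{lemma}\label{lem:swap}
Let $P=(u_0,\dots,u_K)$ and $Q=(v_0,\dots,v_k)$ be paths with $u_0=v_0$ and $u_K\le v_k$, and let $a$ be an integer with $0\le a\le K-k$. In $O(K)$ time one can construct a path $R$ from $u_0$ to $u_K$ with $K-a$ links, and a path $R'$ from $u_0$ to $v_k$ with $k+a$ links, such that $w(R)+w(R')\le w(P)+w(Q)$.
\end{lemma}
\begin{proof}
Let $t\ge1$ be least with $v_t\ge u_{t+a}$. It exists because $v_k\ge u_{k+a}$. Then $v_{t-1}\le u_{t+a-1}<u_{t+a}\le v_t$. Take $R=(v_0,\dots,v_{t-1},u_{t+a},\dots,u_K)$ and $R'=(u_0,\dots,u_{t+a-1},v_t,\dots,v_k)$, and apply (\ref{eq:monge}).
\end{proof}

Applying the lemma with $a=1$ to optimal paths with $k+1$ and $k-1$ links gives $2C_k\le C_{k-1}+C_{k+1}$. Hence $C_k$ is convex in $k$.

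\begin{definition}
For a real \emph{penalty} $\lambda$ and $E\ge0$, a path $P$ is \emph{$(\lambda,E)$-optimal} if $w(P)+\lambda|P|$ is within $E$ of its minimum over all paths with the same ends. A \emph{$\lambda$-path} is a $(\lambda,0)$-optimal path with as few links as possible. The number of links of a $\lambda$-path from $0$ to $n$ is denoted by $\kappa(\lambda)$.
\end{definition}

\begin{fact}[\cite{Wil,GP}; see {\cite[Sec.~3]{Wan}} for ties]\label{fact:linear}
If link weights satisfy the Monge inequality and can be evaluated in constant time, then a $\lambda$-path from $i$ to $j$ can be computed in $O(j-i)$ time.
\end{fact}

Adding the two optimality inequalities for penalties $\lambda<\mu$ shows that a $\mu$-path has no more links than a $\lambda$-path with the same ends. Put $\lambda^*=C_m-C_{m+1}$. By the convexity of $C_k$,
\begin{equation}\label{eq:star}
\kappa(\lambda)\le m\quad\mbox{if and only if}\quad\lambda\ge\lambda^*.
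\end{equation}
Splitting a link into parts of masses $x,y>0$ lowers the weight by $\varphi(x,y)=f(x+y)-f(x)-f(y)$. This function increases in each argument, and it equals $x+y$ times a binary entropy. Therefore
\begin{equation}\label{eq:gain}
2\ln2\cdot\min\{x,y\}\le\varphi(x,y)\le(x+y)\ln2 .
\end{equation}
In particular $\kappa(0)=n$. Merging two consecutive links cannot improve a $(\lambda,0)$-optimal path, so by (\ref{eq:gain}) their masses satisfy
\begin{equation}\label{eq:pair}
x+y\ge\lambda/\ln2 .
\end{equation}
Thus $\lfloor\kappa(3/m)/2\rfloor\le(m\ln2)/3$, whence $\kappa(3/m)\le1+m/2\le m$. We conclude that $0<\lambda^*\le3/m$.

Each of our algorithms ends with the following step.

\begin{lemma}\label{lem:combine}
Let $\lambda\le\mu$. Let $P$ be a $(\lambda,E)$-optimal path and $Q$ a $(\mu,E)$-optimal path from $0$ to $n$, with $|P|=m+a$, $|Q|=m-b$ and $a,b\ge0$. In $O(n)$ time one can construct a contiguous $m$-aggregation with error at most $(\mu-\lambda)\min\{a,b\}+2E$.
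\end{lemma}
\begin{proof}
Lemma~\ref{lem:swap} gives $R$ with $m$ links and $R'$ with $m+a-b$ links, such that $w(R)\le w(P)+w(Q)-w(R')$. The hypotheses yield
\begin{align*}
w(P)&\le C_m-\lambda a+E,& w(Q)-w(R')&\le\mu a+E,\\
w(Q)&\le C_m+\mu b+E,& w(P)-w(R')&\le-\lambda b+E.
\end{align*}
The first line bounds the error of $R$ by $(\mu-\lambda)a+2E$, and the second bounds it by $(\mu-\lambda)b+2E$.
\end{proof}

The last tool is a version of \cite[Lemma~3.4]{Wan} and \cite[Lemma~4.6]{CL}.

\begin{lemma}\label{lem:local}
Let $0\le c<c'\le n$, and suppose that a $\lambda$-path $P$ from $0$ to $n$ has $\nu$ vertices in $(c,c']$. Then a $\lambda$-path from $c$ to $c'$ has at least $\nu-1$ and at most $\nu+1$ links.
\end{lemma}
\begin{proof}
We first show that moving the right end to the right cannot lower the number of links of a $\lambda$-path. If it dropped from $K$ to $k<K$, Lemma~\ref{lem:swap} with $a=K-k$ would exchange the two link counts without increasing the total penalized weight. Both new paths would be $(\lambda,0)$-optimal, contradicting the minimality of $K$. By reversing $\p$, the same holds when the left end moves to the left.

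Next, every subpath of a $\lambda$-path is a $\lambda$-path. The subpath of $P$ from its last vertex $\le c$ to its first vertex $\ge c'$ has at most $\nu+1$ links, which gives the upper bound. If $\nu\ge2$, the vertices of $P$ in $(c,c']$ form a subpath with $\nu-1$ links, which gives the lower bound. For $\nu\le1$ the lower bound is trivial.
\end{proof}

\section{Deterministic algorithms}\label{sec:det}
We begin with a procedure {\sc Compress}$(\p,N)$ that shortens $\p$ to about $N$ components, for a positive integer $N$. If $n\le N$, it returns $\p$. Otherwise it finds the number $\delta>0$ with
\begin{equation}\label{eq:delta}
\sum_{i=1}^n\min\{p_i,\delta\}=N\delta .
\end{equation}
It then scans $\p$ from left to right. It adds the next component to the current group if the mass of the group stays at most $\delta$, and opens a new group otherwise. The output is the vector of group masses. Note that $\delta\le1/N$, and that a group with two or more components has mass at most $\delta$.

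The function $\sum_i\min\{p_i/\delta,1\}$ equals $n$ for $\delta\le\min_ip_i$, and then decreases strictly and continuously to $0$. So (\ref{eq:delta}) has a unique solution. To find it, evaluate the function at the median of those $p_i$ whose order relative to the solution is still unknown. Of the other components, keep only the sum of the small ones and the number of the large ones. Each evaluation settles half of the remaining components, and at the end (\ref{eq:delta}) is a linear equation. With linear time selection \cite{BFPRT}, {\sc Compress} takes $O(n)$ time.

The loss caused by {\sc Compress} is of second order. The reason is that an optimal cut is either a group boundary already, or it separates two links of almost equal mass.

\begin{lemma}\label{lem:compress}
Let $n>N$. The output of {\sc Compress}$(\p,N)$ has at least $N$ and at most $2N+1$ components. Its least $k$-link weight $C'_k$ satisfies
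$$C_k\le C'_k\le C_k+4(k/N)^2\qquad\mbox{for }1\le k\le N/8.$$
\end{lemma}
\begin{proof}
Call the sum of $\min\{p_i,\delta\}$ over a set of components its \emph{truncated mass}. One group has truncated mass at most $\delta$. Two consecutive groups have mass larger than $\delta$, and hence truncated mass at least $\delta$. The bounds on the number of groups now follow from (\ref{eq:delta}). Also $C_k\le C'_k$, because a contiguous aggregation of the output is one of $\p$.

Let $P=(v_0,\dots,v_k)$ have weight $C_k$ and link masses $x_1,\dots,x_k$. By convexity, $P$ is $(\lambda,0)$-optimal for $\lambda=C_k-C_{k+1}>0$. Put $\rho=\lambda/(2\ln2)$.

\emph{Step 1: pairs of links are heavy.} Splitting a link $(i,j)$ of $P$ cannot lower the penalized weight. By (\ref{eq:gain}), every $v$ with $i<v<j$ therefore has $\min\{s_v-s_i,s_j-s_v\}\le\rho$. Let $v$ be the last vertex in $[i,j)$ with $s_v-s_i\le\rho$. Then $s_j-s_{v+1}\le\rho$, so the link has truncated mass at most $2\rho+\delta$. Summing over the links gives $N\delta\le k(2\rho+\delta)$. By (\ref{eq:pair}),
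\begin{equation}\label{eq:heavy}
x_j+x_{j+1}\ge2\rho\ge(N/k-1)\delta\qquad(1\le j<k).
\end{equation}

\emph{Step 2: cuts inside groups are balanced.} Suppose that $v=v_j$ is not a group boundary. Then $p_v,p_{v+1}\le\delta$. If $x_j>x_{j+1}+\delta$, replacing $v$ by $v-1$ gives two links whose masses lie strictly between $x_{j+1}$ and $x_j$ and have the same sum. By strict convexity this lowers the weight, which is impossible. The case $x_{j+1}>x_j+\delta$ is symmetric. Using (\ref{eq:heavy}) and $N/k\ge8$, we get
\begin{equation}\label{eq:balanced}
|x_j-x_{j+1}|\le\delta,\qquad\min\{x_j,x_{j+1}\}\ge\sigma:=\frac{3N\delta}{8k}.
\end{equation}

\emph{Step 3: rounding.} Move each such $v_j$ to the nearer end of its group. This changes $s_{v_j}$ by some $e_j$ with $|e_j|\le\delta/2$. Set $e_j=0$ for all other vertices of $P$, including $v_0$ and $v_k$. The mass $x_j$ changes by $e_j-e_{j-1}$, which is at most $\delta\le\sigma/3$ in absolute value. By (\ref{eq:balanced}), only masses of size at least $\sigma$ change, and they remain at least $2\sigma/3$. So we obtain a $k$-link path $P'$ all of whose vertices are group boundaries. Since $f'(x)=1+\ln x$ and $f''(x)=1/x$, Taylor's theorem and summation by parts give
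$$w(P')-w(P)\le\sum_{j=1}^{k-1}e_j\ln\frac{x_j}{x_{j+1}}+k\,\frac{3\delta^2}{4\sigma}.$$
Whenever $e_j\ne0$, (\ref{eq:balanced}) gives $|\ln(x_j/x_{j+1})|\le\delta/\sigma$. Hence
$$w(P')-w(P)\le\frac{5k\delta^2}{4\sigma}=\frac{10k^2\delta}{3N}\le\frac{4k^2}{N^2}.\qedhere$$
\end{proof}

A binary search for the penalty on the compressed distribution would cost a further factor $\log(1/\varepsilon)$. Algorithm~\ref{alg:multi} avoids this factor by using a sequence of compressions, from coarse to fine. We write
$$N_i=16m\cdot2^i,\qquad E_i=4^{-i},\qquad M=\min\{2m,n\}.$$
The symbols $C_k^{(i)}$ and $\kappa^{(i)}$ refer to the distribution $\p^{(i)}$ built by the algorithm, and
$$d_i(\lambda)=\min\{\kappa^{(i)}(\lambda),M\}-m.$$

\begin{algorithm}[ht]
\small
{\sc Multiscale}$(\p,m,\varepsilon)$
\begin{algorithmic}[1]
\STATE $I\leftarrow$ the least integer with $78E_I\le\varepsilon$; \ $\p^{(I+1)}\leftarrow\p$
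\FOR{$i=I$ down to $0$}
\STATE $\p^{(i)}\leftarrow$ {\sc Compress}$(\p^{(i+1)},N_i)$
\ENDFOR
\STATE $\alpha\leftarrow0$, $\beta\leftarrow3/m$ \quad // $\Delta$ always denotes $\beta-\alpha$
\FOR{$i=0$ to $I$}
\WHILE{some $\lambda\in\{\alpha+\frac\Delta3,\alpha+\frac{2\Delta}3\}$ has $|d_i(\lambda)|\Delta>12E_i$}
\STATE {\bf if} $d_i(\lambda)>0$ {\bf then} $\alpha\leftarrow\lambda-\frac\Delta6$ {\bf else} $\beta\leftarrow\lambda+\frac\Delta6$\label{line:cut}
\ENDWHILE
\ENDFOR
\STATE $\bar\lambda\leftarrow(\alpha+\beta)/2$
\STATE {\bf if} $\kappa(\bar\lambda)\ge m$ {\bf then} $\bar\mu\leftarrow\bar\lambda+\Delta$ {\bf else} $\bar\mu\leftarrow\bar\lambda-\Delta$
\STATE combine a $\bar\lambda$-path and a $\bar\mu$-path of $\p$ by Lemma~\ref{lem:combine}
\end{algorithmic}
\caption{Error $\varepsilon$ in $O(n+m/\sqrt\varepsilon)$ time}
\label{alg:multi}
\end{algorithm}

For $i\le I$, the distribution $\p^{(i)}$ has at least $\min\{n,N_i\}\ge M$ and at most $2N_i+1$ components. Since $M\le N_i/8$, Lemma~\ref{lem:compress} gives, for all $k\le M$,
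\begin{equation}\label{eq:levels}
0\le C_k^{(i)}-C_k\le\sum_{j\ge i}4(2m/N_j)^2\le E_i .
\end{equation}
We measure the quality of a penalty by
$$G(\lambda)=C_m+\lambda m-\min_{1\le j\le M}(C_j+\lambda j).$$
This function is convex and nonnegative, and $G(\lambda^*)=0$.

By the convexity of $C^{(i)}_j$, the index $k=m+d_i(\lambda)$ minimizes $C_j^{(i)}+\lambda j$ over $1\le j\le M$. By (\ref{eq:levels}), it minimizes $C_j+\lambda j$ up to $E_i$, that is, $G(\lambda)\le C_m-C_k-\lambda d_i(\lambda)+E_i$. On the other hand, $G(\mu)\ge C_m-C_k-\mu d_i(\lambda)$ for every $\mu$. Together these give
\begin{equation}\label{eq:subgrad}
G(\mu)\ge G(\lambda)+(\lambda-\mu)d_i(\lambda)-E_i .
\end{equation}

\begin{lemma}\label{lem:search}
Line~\ref{line:cut} is executed at most $27$ times for each $i$. When the loop for $i$ ends, $\lambda^*\in[\alpha,\beta]$, and $G\le13E_i$ at both $\alpha+\Delta/3$ and $\alpha+2\Delta/3$.
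\end{lemma}
\begin{proof}
For $t>0$ let $J(t)=\{\lambda\in[0,3/m]:G(\lambda)\le t\}$. This is an interval containing $\lambda^*$. Contracting it towards $\lambda^*$ and using convexity shows that its length satisfies $|J(\theta t)|\ge\theta|J(t)|$ for $0<\theta\le1$.

We claim that $J(E_i)\subseteq[\alpha,\beta]$ throughout iteration $i$. This holds initially, and it is preserved when $i$ increases. A point $\mu$ discarded in line~\ref{line:cut} has $(\lambda-\mu)d_i(\lambda)\ge|d_i(\lambda)|\Delta/6>2E_i$, so $G(\mu)>E_i$ by (\ref{eq:subgrad}). This proves the claim, and in particular $\lambda^*\in[\alpha,\beta]$.

When the loop ends, both test points satisfy $|d_i(\lambda)|\Delta\le12E_i$. Taking $\mu=\lambda^*$ in (\ref{eq:subgrad}) gives $G(\lambda)\le13E_i$ at both. Consequently $|J(13E_i)|\ge\Delta/3$, and so $|J(E_{i+1})|\ge\Delta/156$. Each execution of line~\ref{line:cut} multiplies the length of $[\alpha,\beta]$ by at most $5/6$, and $(6/5)^{28}>156$. By the claim, there are at most $27$ executions in iteration $i+1$. In iteration $0$ there are none, because $|d_0(\lambda)|\Delta\le m\cdot3/m<12$.
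\end{proof}

These lemmas give our first result.

\begin{theorem}\label{th:scheme}
For every $\varepsilon\in(0,1]$, {\sc Multiscale} runs in time $O(n+m/\sqrt\varepsilon)$ and returns a contiguous $m$-aggregation $\q$ of $\p$ with
$$H(\q)\ge H(\q^*)-\varepsilon .$$
\end{theorem}
\begin{proof}
The compressions take $O(n+\sum_{i\le I}N_i)$ time. By Fact~\ref{fact:linear} and Lemma~\ref{lem:search}, iteration $i$ of the search takes $O(N_i)$ time. The last lines take $O(n)$ time. As $\sum_{i\le I}N_i=O(m/\sqrt\varepsilon)$, the time bound follows.

Let $d=\min\{\kappa(\bar\lambda),M\}-m$. The argument for (\ref{eq:subgrad}), applied to $\p$ itself, gives $G(\mu)\ge(\bar\lambda-\mu)d$ for all $\mu$. Taking $\mu=\bar\lambda\pm\Delta/6$ and using Lemma~\ref{lem:search}, we obtain $|d|\Delta\le78E_I\le\varepsilon$.

Since $\bar\lambda-\Delta<\lambda^*<\bar\lambda+\Delta$, relation (\ref{eq:star}) shows that the two final paths meet the hypotheses of Lemma~\ref{lem:combine} with $E=0$. Moreover $\min\{a,b\}\le|d|$. This is clear if $\kappa(\bar\lambda)\le M$, and otherwise $M=2m$ and $d=m>b$. So the error is at most $|d|\Delta\le\varepsilon$.
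\end{proof}

\subsection{A vanishing error for every $m$}
In linear time, Theorem~\ref{th:scheme} gives error $(m/n)^2$, which vanishes only if $m=o(n)$. We now remove this restriction. In this subsection only, we use unit-cost rounding to $O(\log n)$-bit integers, and unit-cost arithmetic, shifts and Boolean operations on $O(\log n)$-bit words.

We may assume that $n$ exceeds a suitable constant. Let $B=\lceil\sqrt{\log n}\,\rceil$ and $r=2^B$, so that $r=n^{o(1)}$. If $m\le n/r$, Theorem~\ref{th:scheme} gives error $1/r^2$ in linear time. Assume therefore that $m>n/r$. We shall run a binary search with $O(B)$ steps, each of which costs only $O(n/B)$.

Call $p_i$ \emph{large} if $p_i>r^2/n$, and \emph{small} otherwise. There are at most $n/r^2$ large components. Make each of them a \emph{piece} by itself. Cut each maximal run of small components into \emph{small pieces} of $r^2$ components, the last of which may be shorter. This gives $O(n/r^2)$ pieces in all.

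Put $\gamma=1/(nr^2)$, and represent a small $p_i$ by the integer $y_i=\lceil p_i/\gamma\rceil\in[1,r^4]$. The \emph{length} of a link inside a small piece is the sum of its $y_i$, and it is at most $r^6$. For integers $0\le U\le r^6$, define
$$F(U)=\sum_{j=1}^U\big\lfloor r\,(f(j)-f(j-1))\big\rfloor .$$
The summands are nonnegative and nondecreasing, so $F$ is convex. Also $|F(U)-rf(U)|\le U$. We tabulate $F$ in $o(n)$ time.

For an integer $0\le\ell\le3r^4$, let $\lambda_\ell=\ell\gamma/r$. Call a path from $0$ to $n$ \emph{$\ell$-good} if it visits the ends of all pieces and, inside each small piece, it minimizes the sum of $F(U)+\ell$ over its link lengths $U$.

\begin{lemma}\label{lem:good}
Every $\ell$-good path is $(\lambda_\ell,E)$-optimal, where $E=O(1/r)$ does not depend on $\ell$.
\end{lemma}
\begin{proof}
Consider a link in a small piece, with $t$ components, mass $x=\gamma\xi$ and length $U$. Then $U-t\le\xi\le U$. We have $|f|\le1$ on $[0,1]$ and $f'=O(B)$ on $[1,r^6]$, so $|f(U)-f(\xi)|=O(Bt)$. Since $f(x)=x\ln\gamma+\gamma f(\xi)$,
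$$\Big|f(x)-x\ln\gamma-\frac\gamma rF(U)\Big|\le O(\gamma Bt)+\frac{\gamma U}r .$$
Along a path that visits all piece ends, $\sum t\le n$ and $\sum\gamma U\le1+\gamma n\le2$. So the right-hand sides add up to $O(B/r^2+1/r)=O(1/r)$. The terms $x\ln\gamma$ and the large pieces contribute the same total to every such path. Hence, among these paths, an $\ell$-good path minimizes $w(P)+\lambda_\ell|P|$ up to $O(1/r)$.

Finally, inserting all piece ends into an arbitrary path does not increase its weight. As $\lambda_\ell\le3r/n$, it increases the total penalty by at most $(3r/n)\cdot O(n/r^2)=O(1/r)$.
\end{proof}

\begin{lemma}\label{lem:table}
There are $\ell$-good paths $P_\ell$ such that, after $O(n)$ preprocessing, for any given $\ell$ the path $P_\ell$ can be computed in $O(n)$ time and the number $|P_\ell|$ in $O(n/B)$ time.
\end{lemma}
\begin{proof}
We process each small piece from left to right by the method of \cite{HL}. The \emph{record} of a vertex is a triple $(z,V,k)$. Here $z$ is the sum of the $y_i$ from the start of the piece to the vertex, $V$ is the least cost of reaching the vertex under the link costs $F(U)+\ell$, and $k$ is the number of links of a path of that cost. Since $V\le F(r^6)+\ell$, a record has $O(B)$ bits.

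For records $A=(z,V,k)$ and $A'=(z',V',k')$ with $z<z'$, let $\chi(A,A')$ be the least integer $Z\in(z',r^6]$ such that
$$V'+F(Z-z')\le V+F(Z-z),$$
or $\infty$ if there is none. By the convexity of $F$, the record $A'$ is at least as good a predecessor as $A$ for all positions $Z\ge\chi(A,A')$. It is worse for $z'<Z<\chi(A,A')$.

Keep a double-ended queue, which initially holds $(0,0,0)$. For each successive position $Z$ of the piece, do the following.
\begin{enumerate}
\item While there are two first records $A,A'$ and $\chi(A,A')\le Z$, delete $A$.
\item From the first record $(z,V,k)$, form $A''=(Z,V+F(Z-z)+\ell,k+1)$.
\item While there are two last records $A,A'$ and $\chi(A',A'')\le\chi(A,A')$, delete $A'$. Then append $A''$.
\end{enumerate}
A record deleted in 1) is no better than its successor at any position from $Z$ on. A record deleted in 3) is, at each later position, no better than one of $A$ and $A''$. Thus the queue always contains a best predecessor. Rule 3) keeps the values of $\chi$ for consecutive records increasing along the queue. After 1) they all exceed $Z$, so the first record is a best predecessor and 2) is correct. At the end of the piece we report the last value of $k$ and empty the queue.

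Over all pieces the procedure makes $O(n)$ elementary steps. If we also store predecessors, it yields an $\ell$-good path, which we take as $P_\ell$. To obtain $P_\ell$ in $O(n)$ time, we first tabulate $\chi$ on all pairs of records, in time $r^{O(1)}=o(n)$. The number $|P_\ell|$ is the sum of the reported values plus the number of large pieces.

To compute only this number, observe that an elementary step uses $O(1)$ registers of $O(B)$ bits. It reads at most one input symbol, namely some $y_i$ with a bit marking the end of a piece. It inspects at most two records at each end of the queue, and makes at most one insertion or deletion. The next $g$ steps are therefore determined by the registers, the next $g$ symbols, and the $g+2$ records at each end of the queue (the whole queue, if it has at most $2g+4$ records). These data occupy $O(gB)$ bits. Choose $g=\Theta(\log n/B)=\Theta(B)$ so that they occupy at most $\frac12\log n$ bits.

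For each possible value of these data, tabulate the effect of $g$ steps: the new registers, the number of symbols consumed, the new contents of the two ends of the queue, and the sum of the reported values. An entry has $O(\log n)$ bits, and the table for a given $\ell$ is built in $n^{1/2+o(1)}$ time. We keep the queue and the input as packed bit arrays, the latter prepared once in $O(n)$ time. Forming a table index and applying the entry then take $O(1)$ word operations. The whole run takes $O(n/g)=O(n/B)$ time.
\end{proof}

\begin{theorem}\label{th:det}
With unit-cost rounding and $O(\log n)$-bit word operations, a deterministic algorithm finds, in $O(n)$ time and for every $m<n$, a contiguous $m$-aggregation $\q$ of $\p$ with
$$H(\q)\ge H(\q^*)-O\big(2^{-\sqrt{\log n}}\big).$$
\end{theorem}
\begin{proof}
Only the case $m>n/r$ remains. For $\ell=0$ and $\ell=3r^4$, replace $P_\ell$ by an exact $\lambda_\ell$-path. The first has $n$ links. The second has at most $m$ links, because its penalty is $3r/n>3/m$.

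Run a binary search that maintains $\ell<\ell'$ with $|P_\ell|\ge m\ge|P_{\ell'}|$. This does not require $|P_\ell|$ to be monotone in $\ell$. After $O(B)$ steps we have $\ell'=\ell+1$, and by Lemma~\ref{lem:table} these steps take $O(n)$ time in total. Compute the two paths and combine them. By Lemmas~\ref{lem:combine} and~\ref{lem:good}, the error is at most $m\gamma/r+O(1/r)=O(1/r)$.
\end{proof}

\section{A randomized algorithm with polynomially small error}\label{sec:rand}
Fix $\eta\in(0,1)$, and let $L=\lceil\log n\rceil$. We assume that a coin with success probability $1/L$ can be tossed in constant expected time. We may also assume that $n$ exceeds a constant depending on $\eta$, since smaller instances can be solved exactly.

In this section we use the penalties $\mu_u=3u/(mn)$, for $u=0,\dots,n$. A \emph{bracket} is a pair of indices $i<j$ with $\kappa(\mu_i)\ge m\ge\kappa(\mu_j)$. Its \emph{spread} is $D=\kappa(\mu_i)-\kappa(\mu_j)$. The pair $(0,n)$ is a bracket of spread at most $n$. We call a bracket \emph{final} if $j=i+1$ or $D\le n^\eta$. From a final bracket, Lemma~\ref{lem:combine} produces an aggregation with error at most
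\begin{equation}\label{eq:final}
\frac{3(j-i)}{mn}\min\{D,m\}\le\max\Big\{\frac3n,\frac{3n^\eta}m\Big\}=\frac{3n^\eta}m .
\end{equation}

The bracket is changed only by the operation {\sc Update}$(u)$. It does nothing unless $i<u<j$. In that case it computes $\kappa(\mu_u)$ in $O(n)$ time, and sets $i\leftarrow u$ if $\kappa(\mu_u)\ge m$ and $j\leftarrow u$ otherwise. The result is a bracket, and the spread does not grow. We can afford only a constant number of updates, so we choose them with the help of a cheap estimate of $\kappa$.

Let $(i,j)$ be a bracket that is not final, and let $P$ and $Q$ be a $\mu_i$-path and a $\mu_j$-path from $0$ to $n$. Put $h=\lceil D^{1/3}\rceil$ and $T=\lceil D/h\rceil$. Let $\psi(v)$ be the number of vertices of $P$ in $(0,v]$ minus the number of vertices of $Q$ in $(0,v]$. Then $\psi(0)=0$, $\psi(n)=D$, and consecutive values of $\psi$ differ by at most $1$. For $0\le t<T$ let $c_t$ be the first vertex with $\psi(c_t)=th$, and let $c_T=n$. Since $(T-1)h<D$, we have $0=c_0<c_1<\dots<c_T=n$.

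For $t=1,\dots,T$, let $\nu_t$ be the number of vertices of $Q$ in $(c_{t-1},c_t]$. By construction, $P$ has at most $\nu_t+h$ vertices there. Let $\kappa_t(\lambda)$ be the number of links of a $\lambda$-path from $c_{t-1}$ to $c_t$. Form a random set $S$ by including each $t$ independently with probability $1/L$, and define
\begin{equation}\label{eq:est}
\hat\kappa(u)=|Q|+L\sum_{t\in S}\big(\kappa_t(\mu_u)-\nu_t\big).
\end{equation}
This is a nonincreasing function of $u$. Finally, put
$$W=T+(h+1)\sqrt{TL^3}=O(D^{2/3}L^{3/2}).$$

\begin{lemma}\label{lem:estimate}
With probability at least $1/2$, we have $|\hat\kappa(u)-\kappa(\mu_u)|\le W$ for all $u\in[i,j]$.
\end{lemma}
\begin{proof}
Fix $u\in[i,j]$. As $\sum_t\nu_t=|Q|$, the expectation of $\hat\kappa(u)$ is $\sum_t\kappa_t(\mu_u)$. By Lemma~\ref{lem:local}, applied to a $\mu_u$-path and each of the $T$ intervals, this differs from $\kappa(\mu_u)$ by at most $T$. The same lemma, applied to $Q$ and to $P$, gives
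$$\nu_t-1\le\kappa_t(\mu_j)\le\kappa_t(\mu_u)\le\kappa_t(\mu_i)\le\nu_t+h+1 .$$
So $\hat\kappa(u)-|Q|$ is a sum of $T$ independent random variables, each confined to an interval of length $L(h+1)$. By Hoeffding's inequality \cite{Hoe}, it deviates from its mean by $x$ or more with probability at most $2\exp(-2x^2/(TL^2(h+1)^2))$. For $x=(h+1)\sqrt{TL^3}$ this is $2e^{-2L}\le2/n^2$. A union bound over at most $n+1$ indices completes the proof, for $n\ge5$.
\end{proof}

\begin{algorithm}[ht]
\small
{\sc Sample-and-Narrow}$(\p,m,\eta)$
\begin{algorithmic}[1]
\STATE $(i,j)\leftarrow(0,n)$
\WHILE{$(i,j)$ is not final}
\STATE compute $P$, $Q$, the $c_t$, the $\nu_t$ and $W$; draw a new sample $S$
\STATE $u\leftarrow$ the largest index in $[i,j-1]$ with $u=i$ or $\hat\kappa(u)>m+W$\label{line:left}
\STATE {\sc Update}$(u)$; {\sc Update}$(u+1)$\label{line:upleft}
\STATE $u\leftarrow$ the least index in $[i+1,j]$ with $u=j$ or $\hat\kappa(u)<m-W$\label{line:right}
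\STATE {\sc Update}$(u)$; {\sc Update}$(u-1)$\label{line:upright}
\ENDWHILE
\STATE combine a $\mu_i$-path and a $\mu_j$-path by Lemma~\ref{lem:combine}
\end{algorithmic}
\caption{Error $3n^\eta/m$ in expected $O(n)$ time}
\label{alg:sample}
\end{algorithm}

The procedure is given as Algorithm~\ref{alg:sample}. We call an iteration of its loop a \emph{round}. A round is \emph{successful} if the event of Lemma~\ref{lem:estimate} occurs.

\begin{lemma}\label{lem:round}
Whatever bracket it starts from, a round takes expected time $O(n)$. After a successful round, either $j=i+1$ or the spread is at most $4W$.
\end{lemma}
\begin{proof}
By Fact~\ref{fact:linear}, one evaluation of (\ref{eq:est}) costs $O(1+\sum_{t\in S}(c_t-c_{t-1}))$. This bound does not depend on $u$, and its expectation is $O(n/L)$. Lines~\ref{line:left} and~\ref{line:right} are binary searches with $O(L)$ evaluations each. Everything else takes $O(n)$ time.

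Suppose that the round is successful. In line~\ref{line:upleft}, either $u=i$ or $\kappa(\mu_u)>m$, so $i=u$ after the first update. If $j=u+1$, we are done. Otherwise the choice of $u$ gives $\hat\kappa(u+1)\le m+W$, and hence $\kappa(\mu_{u+1})\le m+2W$. The second update then either makes $j=i+1$, or leaves $\kappa(\mu_i)\le m+2W$.

Likewise, $j=u$ after the first update in line~\ref{line:upright}. If $i=u-1$, we are done. Otherwise $\kappa(\mu_{u-1})\ge m-2W$. The second update then either makes $j=i+1$, or keeps $i$ and leaves $\kappa(\mu_j)\ge m-2W$.
\end{proof}

We can now put the pieces together.

\begin{theorem}\label{th:rand}
For every fixed $\eta\in(0,1)$ there is a randomized algorithm that runs in expected time $O(n)$ on every input and always returns a contiguous $m$-aggregation $\q$ of $\p$ with
$$H(\q^*)-H(\q)\le\min\Big\{\frac{m^2}{n^2},\frac{3n^\eta}m\Big\}\le3\,n^{-2/3+\eta}.$$
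\end{theorem}
\begin{proof}
At the start of a round we have $D>n^\eta$. Since $W=O(D^{2/3}L^{3/2})$ and $n$ is large, $4W\le D^{3/4}$. The spread is initially at most $n$ and never grows. By Lemma~\ref{lem:round}, the bracket is therefore final after at most $\lceil\log_{4/3}(1/\eta)\rceil$ successful rounds.

Conditionally on the past, each round is successful with probability at least $1/2$ and has expected cost $O(n)$. So {\sc Sample-and-Narrow} takes expected time $O(n)$. By (\ref{eq:final}), its error is at most $3n^\eta/m$, whichever samples were drawn.

Run also {\sc Multiscale} with $\varepsilon=(m/n)^2$, which takes $O(n)$ time by Theorem~\ref{th:scheme}, and return the aggregation of larger entropy. This proves the first inequality. For the second, use the term $m^2/n^2$ if $m\le n^{2/3}$, and the term $3n^\eta/m$ otherwise.
\end{proof}

\end{document}
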